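\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\idx}{\mathrm{idx}}
\newcommand{\blk}{\mathcal{Z}_{id}}

\title{The Variance of Random Offset Block Embedding (ROBE) Hashing:\\ One Cell and One Sign at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ROBE hashing compresses a parameter vector by adding its blocks into a small circular array at random offsets. Desai, Chou and Shrivastava showed that it preserves inner products in expectation, computed the variance exactly, and identified the saving over feature hashing. Their proof, like the standard one for feature hashing, squares a double sum and determines which products of four random signs survive. We give a proof without that calculation. We fill the array one coordinate at a time and note that each step moves the error up or down according to a fair coin. Averaging over that coin gives both the mean and the variance. The argument takes half a page, uses no outside result, and proves the whole theorem for every block size up to and including the array size.
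\end{abstract}

\section{Introduction}

Recommendation models keep most of their parameters in embedding tables. The ROBE array of Desai, Chou and Shrivastava~\cite{robe} replaces these tables by one small shared memory that is read in contiguous blocks. Their main theoretical result, Theorem~1 of~\cite{robe}, says that hashing in blocks costs no accuracy in estimating inner products. The estimate stays unbiased, and its variance is that of feature hashing minus one nonnegative term per block.

\textbf{The existing proof handles four indices at once.}
It expands the estimate into a sum over pairs of coordinates, squares the error, and sorts the resulting quadruples by which indices coincide. Blocks make the collisions dependent, and one sees from the surviving terms that this dependence does not matter.

\textbf{What does the new proof remove?}

\textbf{(1) The sum over quadruples.} We never square a double sum or take the expectation of a product of four signs. The only averages over signs are those of $A\pm C$ and $(A\pm C)^2$.

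\textbf{(2) Separate arguments for mean and variance.} The same averaging step yields both.

\textbf{(3) Joint collision events.} The offsets stay fixed until the variance is already a sum over single pairs.

\textbf{Our approach:}
Writing a coordinate into the array changes one cell. The inner product of the two sketches then grows by the correct amount, plus a new random sign times a quantity that has already been determined. The error is thus the gain in a sequence of fair bets, and its variance is the sum of the mean squared stakes. The complete proof is in Appendix~\ref{app:one}.

\textbf{Caveat:}
The theorem belongs to~\cite{robe}, and exposing signs in order is a classical device (Section~\ref{sec:seq}). Our contribution is its use to obtain this exact formula. The earlier proofs are themselves elementary, and the saving over the shortest of them is one step (Section~\ref{sec:compare}). Like the original theorem, ours concerns the sketch with random signs, which the experiments of~\cite{robe} omit.

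\section{Related Work}

Earlier arguments fall into two groups: (i) those that treat all signs together, and (ii) those that reveal the signs in sequence. Our proof is of the second kind.

\subsection{Treating all signs together}

\textbf{(1) Fourth-moment expansion:}
This method is familiar from Alon, Matias and Szegedy~\cite{ams}. For CountSketch~\cite{ccf}, or feature hashing, it is carried out by Weinberger et al.~\cite[Lemma~2]{fh} and by Larsen, Pagh and T\v{e}tek~\cite[Lemma~3]{lpt}. The proof in~\cite{robe} adapts it to blocks, and Desai and Shrivastava~\cite[Appendix~B.2]{defense} use it again for a later parameter sharing map.

\textbf{(2) Orthogonality of pairs:}
The same calculation can be packaged as the statement that the products $g_ig_j$, $i<j$, of independent signs are orthonormal. The variance then follows from Parseval's identity~\cite[Chapter~1]{odonnell}, or from the variance formula for Hutchinson's estimator~\cite{hutch}. Tripp~\cite[Lemma~B.7]{tripp} gives a recent version for fully random hashing. This route adapts directly to blocks, and it is the shortest earlier one that we know.

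\subsection{Revealing signs in sequence}\label{sec:seq}

\textbf{(1) Martingales for quadratic forms:}
Grouping the terms of a quadratic form by their larger index produces a martingale. This is a standard tool in the limit theory of such forms; see Hall~\cite{hall} and de Jong~\cite{dejong}.

\textbf{(2) Sparse projections:}
The closest step in the hashing literature is due to Dasgupta, Kumar and Sarl\'os~\cite{dks}. While bounding exponential moments for norm estimation, they write the error of a bucket with one added coordinate as $V+rW$, where $r$ is the new sign. We use the bilinear form of this update. Analysing the signs with the locations held fixed is also standard; see Kane and Nelson~\cite{kn}.

\section{Random Offset Block Hashing}\label{sec:setup}

Coordinates are numbered $0,\dots,n-1$ and cells $0,\dots,m-1$. For a block size $1\le Z\le m$, coordinate $i$ belongs to block $\blk(i)=\lfloor i/Z\rfloor$. A function $h$ gives each block an offset, and coordinate $i$ is sent to the cell
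\[
\idx(i)=\bigl(h(\blk(i))+(i\bmod Z)\bigr)\bmod m .
\]
Given signs $g_0,\dots,g_{n-1}\in\{-1,+1\}$, the ROBE-$Z$ sketch of $x\in\mathbb{R}^n$ is the array $Sx\in\mathbb{R}^m$ with
\[
(Sx)[t]=\sum_{i:\ \idx(i)=t} g_ix_i .
\]
The estimate of $\ip{x}{y}$ is $\ip{Sx}{Sy}$. The case $Z=1$ is feature hashing.

\textbf{Hash functions:}
As in the analysis of~\cite{robe}, the signs are independent fair coins and are independent of $h$. We require of $h$ only that $h(c)-h(c')$ be uniform modulo $m$ for distinct blocks $c,c'$. Pairwise independent uniform offsets have this property.

Four-wise independent signs would serve equally well. The estimate and its square have degree at most four in the signs, so their expectations are the same as under full independence.

\section{Theoretical Considerations}

\subsection{Dimensionality reduction: the exact variance}

Write $\V_Z(x,y,n,m)$ for the variance of $\ip{Sx}{Sy}$.

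\begin{thm}[{Desai, Chou and Shrivastava~\cite[Theorem~1]{robe}}]\label{thm:main}
Let $1\le Z\le m$ and $x,y\in\mathbb{R}^n$. Then $\E\ip{Sx}{Sy}=\ip{x}{y}$, and
\begin{align}
\V_Z(x,y,n,m)
&=\frac1m\sum_{\substack{i<j\\ \blk(i)\ne\blk(j)}}(x_iy_j+x_jy_i)^2 \label{eq:squares}\\
&=\frac1m\sum_{\substack{(i,j)\\ \blk(i)\ne\blk(j)}}\bigl(x_i^2y_j^2+x_iy_ix_jy_j\bigr). \label{eq:ordered}
\end{align}
If block $c$ has $n_c$ coordinates and $x^{(c)},y^{(c)}$ are the restrictions of $x,y$ to it, then
\begin{equation}\label{eq:split}
\V_Z(x,y,n,m)=\V_1(x,y,n,m)-\sum_c \V_1\bigl(x^{(c)},y^{(c)},n_c,m\bigr).
\end{equation}
In particular, the variance never exceeds that of feature hashing.
\end{thm}

The statement in~\cite{robe} consists of the mean, \eqref{eq:ordered} and \eqref{eq:split}, for $Z<m<n$ and blocks of equal length. These restrictions are not needed. The proof is in Appendix~\ref{app:one}.

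\textbf{Intuition:}
A coordinate that lands in an empty cell creates no error. One that lands in an occupied cell creates an error whose size depends on what is already there and whose direction is decided by its own sign. Each earlier occupant contributes one square to the variance. Coordinates of the same block never meet, so their squares are missing from~\eqref{eq:squares}.

\subsection{Embedding structure: the means as a consequence}

The secondary result of~\cite{robe} concerns two embeddings $\theta_a=(\theta_{a+t})_{0\le t<D}$ and $\theta_b=(\theta_{b+t})_{0\le t<D}$ stored in disjoint ranges of one vector $\theta\in\mathbb{R}^n$. Coordinate $p$ is read back from the array as $\tilde\theta_p=g_p\,(S\theta)[\idx(p)]$, and $\ip{\theta_a}{\theta_b}$ is estimated by
\[
T=\sum_{t=0}^{D-1}\tilde\theta_{a+t}\,\tilde\theta_{b+t}.
\]
The means of $T$, computed separately in~\cite[Theorem~2]{robe}, follow from Theorem~\ref{thm:main}.

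\begin{cor}\label{cor:means}
If the two embeddings lie in one block, then $\E T=\ip{\theta_a}{\theta_b}$. If they lie in two different blocks, or if $Z<D$, then $\E T=(1+1/m)\ip{\theta_a}{\theta_b}$.
\end{cor}

\textbf{Intuition:}
Two coordinates that share a cell each appear in the other's read-back value, with the same sign. This correlation is the only source of bias.

Theorem~2 of~\cite{robe} also states a bound of order $m^{-2}$ on the variance of $T$. That bound is false as stated, and Theorem~\ref{thm:main} does not depend on it. Appendix~\ref{app:two} proves the corollary and gives a counterexample to the bound.

\section{Comparison with Earlier Proofs}\label{sec:compare}

Table~\ref{tab:compare} lists what each argument has to establish. All of them finish with the collision probability of a single pair.

\begin{table}[h]
\centering
\caption{Three routes to the exact variance.}\label{tab:compare}
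\smallskip
\begin{tabular}{|l|l|l|}
\hline
Route & Algebraic step & Fact needed about the signs\\ \hline
Expansion~\cite{fh,robe,lpt,defense} & square a double sum & $\E[g_ig_jg_kg_l]$, by index pattern\\ \hline
Orthogonality~\cite{odonnell,tripp} & collect a double sum into pairs & $\E[(g_ig_j)(g_kg_l)]$, for two pairs\\ \hline
This paper & update one cell & one sign is $\pm1$ with equal probability\\ \hline
\end{tabular}
\end{table}

The second route is as short as ours if orthonormality is quoted. A self-contained version must prove it, by checking that two distinct pairs leave some sign unmatched. Filling the array in order makes that check unnecessary, because every increment carries a sign that has not been used before.

\section{Conclusion}

The mean and variance of ROBE hashing follow from the effect of one insertion on one cell. The block structure enters only at the end, where it determines which pairs of coordinates can collide.

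\appendix
\section{Appendix}

\subsection{Analysis 1: Proof of Theorem~\ref{thm:main}}\label{app:one}

\textbf{One sign.}
If each $C_j$ is a function of $g_0,\dots,g_{j-1}$, then
\begin{equation}\label{eq:coin}
\E\sum_j g_jC_j=0,\qquad \E\Bigl(\sum_j g_jC_j\Bigr)^2=\sum_j\E\,C_j^2 .
\end{equation}
Indeed, given the earlier signs, term $j$ turns the partial sum $A$ into $A+C_j$ or $A-C_j$ with equal probability. These two values average to $A$, and their squares average to $A^2+C_j^2$.

\textbf{One cell.}
Fix $h$ and build $Sx$ and $Sy$ by inserting the coordinates in order. Step $j$ changes only cell $\idx(j)$. If that cell holds $u$ in the first array and $v$ in the second, the inner product of the arrays grows by
\[
(u+g_jx_j)(v+g_jy_j)-uv=x_jy_j+g_jB_j,
\qquad
B_j=y_ju+x_jv=\sum_{\substack{i<j\\ \idx(i)=\idx(j)}}g_i\,(x_iy_j+x_jy_i).
\]
So the final error $\ip{Sx}{Sy}-\ip{x}{y}$ is $\sum_j g_jB_j$, and $B_j$ involves only earlier signs. Applying~\eqref{eq:coin} to this sum, and then to each $B_j$, shows that the error has mean zero and mean square
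\begin{equation}\label{eq:fixed}
\sum_j\E[B_j^2\mid h]=\sum_{\substack{i<j\\ \idx(i)=\idx(j)}}(x_iy_j+x_jy_i)^2 .
\end{equation}

\textbf{The offsets.}
Now average over $h$. The mean stays zero, so the variance is the average of~\eqref{eq:fixed}. Two coordinates of one block never share a cell, because $Z\le m$. Coordinates of distinct blocks $c,c'$ share a cell for exactly one value of $h(c)-h(c')$ modulo $m$, hence with probability $1/m$. This proves~\eqref{eq:squares}, and expanding each square gives~\eqref{eq:ordered}.

For $Z=1$, the sum~\eqref{eq:squares} runs over all pairs $i<j$. Those inside block $c$ contribute $\V_1(x^{(c)},y^{(c)},n_c,m)$, and those between blocks contribute $\V_Z(x,y,n,m)$. This is~\eqref{eq:split}. \qed

\subsection{Analysis 2: Proof of Corollary~\ref{cor:means}, and a counterexample}\label{app:two}

Let $e_p$ be the $p$-th standard basis vector. Since $\tilde\theta_p=\ip{Se_p}{S\theta}$, Theorem~\ref{thm:main} gives $\E\tilde\theta_p=\theta_p$. For $p\ne q$,
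\[
2\,\mathrm{Cov}(\tilde\theta_p,\tilde\theta_q)
=\V_Z(e_p+e_q,\theta,n,m)-\V_Z(e_p,\theta,n,m)-\V_Z(e_q,\theta,n,m).
\]
When~\eqref{eq:squares} is substituted, every pair other than $\{p,q\}$ cancels. That pair is absent if $p$ and $q$ share a block. Otherwise it contributes $\bigl((\theta_p+\theta_q)^2-\theta_q^2-\theta_p^2\bigr)/m=2\theta_p\theta_q/m$. Hence $\E[\tilde\theta_p\tilde\theta_q]$ equals $\theta_p\theta_q$ in the first case and $(1+1/m)\theta_p\theta_q$ in the second.

Now sum over $(p,q)=(a+t,b+t)$. If $Z<D$, then $|p-q|\ge D>Z$, so all these pairs fall in the second case. \qed

\textbf{The variance bound.}
For $Z\ge D$ and embeddings in different blocks, Theorem~2 of~\cite{robe} asserts that the variance of $T$ is
\[
O\Bigl(\frac{D}{m^2}\|\theta\|^4+\frac1{m^2}\sum_{\substack{0\le s,t<D\\ s\ne t}}\theta_{a+s}\theta_{b+s}\theta_{a+t}\theta_{b+t}\Bigr).
\]
Take $\theta=e_a$, the one-hot vector used for a similar purpose in~\cite{lpt}. Then $\tilde\theta_a=1$, and $\tilde\theta_{a+t}=0$ for $0<t<D$. Therefore $T=\tilde\theta_b$, which equals $g_ag_b$ if $\idx(a)=\idx(b)$ and $0$ otherwise. Its variance is $1/m$, whereas the asserted bound is $O(D/m^2)$. The bound fails when $m$ and $n>m$ grow with $D$ and $Z$ fixed.

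\end{document}
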